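\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title{Extending Mechanisms with Several Agents:\\ The Two Extremes, and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hart and Nisan showed that a single-agent mechanism on a subdomain has two extreme extensions, ``keep-the-menu'' and ``keep-the-pricing.'' We determine exactly when each survives with several agents. We consider dominant-strategy mechanisms on product subdomains, with a compact convex set of allocations, and compare an agent's payoffs when the others report original valuations. Every extendable mechanism has a keep-the-pricing extension if and only if each agent is one-dimensional or satisfies the single-swap condition of Lundy and Fu. Every extendable mechanism has a keep-the-menu extension, or any least extension, if and only if all agents satisfy that condition. In the first class, for finite subdomains and polytopes of allocations, extendability is decided by a linear program. Outside it there is a fixed two-agent polytope for which extendability is undecidable.
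\end{abstract}

\section{Introduction}

Take a mechanism that has been specified for only some of the valuations of its participants. How can it be completed, and which completions are best and worst for them? For a single agent, Hart and Nisan (2026) show that a completion always exists, and that two completions are extreme.\footnote{Related minimal and maximal functions appear in abstract convex analysis; see Bartz and Reich (2014).} The \emph{keep-the-menu} extension offers only the original outcomes, and gives each valuation its lowest possible payoff. The \emph{keep-the-pricing} extension offers every allocation at the lowest price that does not disturb the original choices, and gives each valuation its highest possible payoff. What remains of this when there are several agents?

Consider one good that must go to one of two buyers, each of whom values it at $10$ or $30$. In the mechanism of Figure \ref{fig:ex}, truthful reporting is a dominant strategy.

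\begin{figure}[htbp]
\centering
\begin{tabular}{|c|c|c|c|}\hline
valuations & probability that buyer 1 & buyer 1 & buyer 2\\
$(x_1,x_2)$ & gets the good & pays & pays\\ \hline\hline
$(10,10)$ & $0$ & $0$ & $0$\\
$(10,30)$ & $0$ & $0$ & $0$\\
$(30,10)$ & $1$ & $22$ & $0$\\
$(30,30)$ & $1/2$ & $9$ & $10$\\ \hline
\end{tabular}
\caption{A two-buyer mechanism on a subdomain.}
\label{fig:ex}
\end{figure}

Suppose that we keep the menus of buyer 1, and that his valuation is $20$. Against $x_2=10$ he declines the good at price $22$. Against $x_2=30$ he takes the lottery at price $9$. Buyer 2 then gets the good surely when she reports $10$, and with probability $1/2$ when she reports $30$. No payments make this incentive compatible for her.

Suppose that we keep the pricing instead. Then buyer 1 gets the good with probability $0.4$ against $x_2=10$, and $0.3$ against $x_2=30$. The conflict disappears, and the mechanism can be completed (Example 1). If the payment $9$ is lowered to $6$, keeping the pricing fails too, and in that case no extension of any kind exists.

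Our main result, Theorem \ref{th:main}, explains this asymmetry. Call an agent \emph{swappable} if some fixed allocation to the others is compatible with each of his own possible allocations, and \emph{one-dimensional} if his possible allocations lie on a line. For compact convex sets of allocations we prove the following.
\begin{itemize}
\item If each agent is swappable or one-dimensional, then a mechanism that can be extended at all has an extension that keeps the pricing of all agents at once. In every other environment this fails for some mechanism.
\item The corresponding statement for keeping the menus holds exactly when all agents are swappable. In every other environment some extendable mechanism has no least extension of any form.
\end{itemize}
A lone agent is always swappable, so the existence of the two extremes of Hart and Nisan is the one-agent case.

The first statement gives a finite test for whether a \emph{given} mechanism on a finite subdomain extends (Corollary \ref{c:test}). We also show that no such test exists in general. There is a fixed two-agent environment, in which one of the agents is one-dimensional, where the question is undecidable (Theorem \ref{th:und}).

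Earlier work on several agents concerns the existence of extensions. Dobzinski, Fu, and Kleinberg (2011) extend auctions from finite supports, and Minooei and Swamy (2013) do so for single-parameter covering problems. Lundy and Fu (2020) introduced the single-swap condition, showed that it suffices for extending allocation rules to the convex hull of the subdomain, and gave a two-agent rule that cannot be so extended. Our construction for swappable agents is essentially the one in this literature. The contributions here are the keep-the-pricing theorem for one-dimensional agents with arbitrary prescribed payments, the two converses, and the undecidability.

\section{Setup}

There are $n\ge1$ quasi-linear agents, and agent $i$ has a valuation $x_i\in\R^{k_i}$. The \emph{set of allocations} $\Gamma\subset\R^{k_1}\times\dots\times\R^{k_n}$ is nonempty, compact, and convex. Its $i$th projection is $\Gamma_i$. A \emph{domain} is a nonempty product $D=D_1\times\dots\times D_n$ with $D_i\subseteq\R^{k_i}$. When agent $i$ is singled out we write a profile as $(y,z)$, with $y\in D_i$ and $z\in D_{-i}$.

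A \emph{mechanism} on $D$ is a pair $\mu=(q,s)$, with $q:D\to\Gamma$ and $s:D\to\R^n$, that is incentive compatible (IC) in dominant strategies. In terms of the payoffs $b_i(x):=q_i(x)\cdot x_i-s_i(x)$, this means that
\begin{equation}\label{eq:ic}
b_i(y',z)\ge b_i(y,z)+q_i(y,z)\cdot(y'-y)
\end{equation}
for all $i$, all $y,y'\in D_i$, and all $z\in D_{-i}$. Individual rationality is not imposed. Thus $q_i(y,z)$ is a subgradient of $b_i(\cdot,z)$ at $y$. If $D_i$ is convex, then $b_i(\cdot,z)$ is convex and Lipschitz, and the allocation equals its gradient at interior points where the gradient exists.

A map $\phi:D_i\to\R^{k_i}$ is \emph{implementable} if some payments make it IC for agent $i$. By Rochet (1987), this holds if and only if
\begin{equation}\label{eq:cm}
\sum_{l=1}^m\phi(y_l)\cdot(y_l-y_{l+1})\ge0
\quad\text{for all }y_1,\dots,y_m,\ y_{m+1}=y_1\text{ in }D_i.
\end{equation}

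Agent $i$ is \emph{swappable} if there is $h\in\prod_{j\ne i}\R^{k_j}$ such that $(g,h)\in\Gamma$ for every $g\in\Gamma_i$. He is \emph{one-dimensional} if $\Gamma_i$ is contained in a line. If $\Gamma_i$ is a single point, or if $n=1$, he is swappable.

Every agent is swappable in an auction where goods may remain unsold: take $h=0$. Now let $n\ge2$. If each of $k$ goods must be assigned, as in scheduling, then nobody is swappable, and the agents are one-dimensional only for $k=1$. If a lottery over $m\ge2$ public alternatives is chosen, then nobody is swappable, and the agents are one-dimensional only for $m=2$.

\section{Extensions}

Let $\mu^0=(q^0,s^0)$ be a mechanism on $D^0$, with payoffs $b^0_i$.An \emph{extension} of $\mu^0$ is a mechanism on a larger domain with the same allocations and payments on $D^0$. Unless another domain is named, it is the entire space. We call $\mu^0$ \emph{extendable} if it has an extension.

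Fixing the reports $z$ of the others leaves agent $i$ with a single-agent mechanism, which we call his \emph{column} $z$. The column is \emph{original} if $z\in D^0_{-i}$. For an original column, $y\in\R^{k_i}$, and $g\in\Gamma_i$, put
\begin{align*}
\underline b_i(y,z)&:=\sup_{x\in D^0_i}\bigl(q^0_i(x,z)\cdot y-s^0_i(x,z)\bigr),\\
\underline p_i(g,z)&:=\sup_{x\in D^0_i}\bigl(g\cdot x-b^0_i(x,z)\bigr),\\
\overline b_i(y,z)&:=\sup_{g'\in\Gamma_i}\bigl(g'\cdot y-\underline p_i(g',z)\bigr),\\
\overline p_i(g,z)&:=\sup_{x\in\R^{k_i}}\bigl(g\cdot x-\underline b_i(x,z)\bigr).
\end{align*}
The \emph{canonical price} of $g$ in column $z$ is $p^c_i(g,z):=\sup_y(g\cdot y-b_i(y,z))$.

Theorem 1 of Hart and Nisan (2026) says the following about an original column taken by itself. It has a single-agent extension with payoff $\underline b_i$ and canonical price $\overline p_i$, and one with payoff $\overline b_i$ and canonical price $\underline p_i$. Moreover, all its single-agent extensions satisfy
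\begin{equation}\label{eq:hn}
\underline b_i\le b_i\le\overline b_i,\qquad \underline p_i\le p_i^c\le\overline p_i .
\end{equation}

We call an extension of $\mu^0$ \emph{keep-the-menu} if $b_i=\underline b_i$ in every original column of every agent, and \emph{keep-the-pricing} if $b_i=\overline b_i$ in all these columns. An extension is \emph{least} (\emph{greatest}) if, in all these columns, its payoffs are pointwise at most (at least) those of every other extension.\footnote{There can be no bounds in the other columns, since any constant may be added to the agent's payments in such a column.} By (\ref{eq:hn}), a keep-the-menu extension is least and has the highest canonical prices, and a keep-the-pricing extension is greatest and has the lowest canonical prices.

We will use one consequence of the formulas.
\begin{quote}
$(*)$ If $b_i^0(\cdot,z)$ agrees on $D_i^0$ with an affine function $A$ whose slope is in $\Gamma_i$, then $\overline b_i(\cdot,z)=A$ on the convex hull of $D^0_i$.
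\end{quote}
Indeed, taking $g'$ to be that slope gives $\overline b_i\ge A$. The reverse inequality holds on the hull because $\overline b_i$ is convex and equals $b_i^0$ on $D_i^0$.

\section{Main Results}

\begin{theorem}\label{th:main}
Let $\Gamma$ be compact and convex.
\begin{description}
\item[(i)] Every extendable mechanism has a keep-the-pricing extension if and only if each agent is swappable or one-dimensional.
\item[(ii)] The following are equivalent:
\begin{description}
\item[(a)] every extendable mechanism has a least extension;
\item[(b)] every extendable mechanism has a keep-the-menu extension;
\item[(c)] every agent is swappable.
\end{description}
\item[(iii)] If every agent is swappable, then for every mechanism, and every choice of a single-agent extension of each original column of each agent, there is one extension that has all the chosen columns.
\end{description}
Whenever a property in (i) or (ii) fails, it fails for a mechanism on a finite domain.
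\end{theorem}

There are thus three classes of environments. If all agents are swappable, the single-agent theorem holds in full. If all are swappable or one-dimensional, but not all are swappable, then its upper half holds for every extendable mechanism and its lower half does not. In all other environments, each of the two extensions is missing for some extendable mechanism.

In the middle class a given mechanism may fail to be extendable, but (i) leaves only one candidate for its payoffs.

\begin{corollary}\label{c:test}
Let each agent be swappable or one-dimensional, and let $D^0$ be finite. For each agent $i$ who is not swappable, let $v_i$ be the direction of the segment $\Gamma_i$. For every two consecutive values of $v_i\cdot x$ on $D_i^0$, add one valuation at which $v_i\cdot x$ is their average. Then $\mu^0$ is extendable if and only if it has an extension to the resulting finite domain with $b_i=\overline b_i$ in all original columns.
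\end{corollary}

If $\Gamma$ is a polytope, this is a finite system of linear inequalities, with fewer than $2|D^0_i|$ valuations for agent $i$. The proof is in Appendix \ref{a:test}. A single agent of neither kind can rule out every algorithmic test.

\begin{theorem}\label{th:und}
There are an integer $k_1$ and a rational polytope $\Gamma\subset\R^{k_1}\times[0,1]$, with two agents, for which the following hold.
\begin{description}
\item[(i)] No algorithm decides whether a given rational mechanism on a finite rational domain is extendable. The same is true for extension to the convex hull of the domain.
\item[(ii)] Some such mechanism is extendable, but each of its extensions offers agent 1 an infinite menu in some original column.
\end{description}
\end{theorem}

The proof is in Appendix \ref{a:und}.

\section{Examples}

Two examples precede the proof.

\medskip\noindent\textbf{Example 1.}
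One good that must be assigned: $\Gamma=\{(g,1-g):g\in[0,1]\}$. Take the mechanism of Figure \ref{fig:ex}, with the payment $9$ replaced by $\sigma$. It is IC for $5\le\sigma\le15$. Corollary \ref{c:test} adds the valuation $20$ for each buyer. By $(*)$, the allocation at $20$ in an original column is the slope of the chord of the payoff function. Hence $q_1$ must be
\[
\begin{array}{c|ccc}
 & x_2=10 & x_2=20 & x_2=30\\ \hline
x_1=10 & 0 & 0 & 0\\
x_1=20 & 2/5 & \lambda & (15-\sigma)/20\\
x_1=30 & 1 & 3/4 & 1/2
\end{array}
\]
for some $\lambda$. What remains of IC is that $q_1$ be nondecreasing in $x_1$ and nonincreasing in $x_2$. So the mechanism is extendable if and only if $\sigma\ge7$ (take $\lambda=2/5$). For $\sigma=9$ it has a keep-the-pricing extension and, as we saw, no keep-the-menu extension. The allocation rule is the same for all $\sigma$, so here the payments decide extendability.

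\medskip\noindent\textbf{Example 2.}
Two goods that must be assigned to two additive buyers. Give away the first good by a fair coin toss, and sell the second by a second-price auction. Restrict this mechanism to
\[
D_1^0=\{(20,0),(20,10),(0,5)\},\qquad D_2^0=\{z,z'\}=\{(0,11),(32,5)\}.
\]
The restriction is of course extendable. On $D_1^0$, the payoff of buyer 1 is $\frac12y_1$ in column $z$, and $\frac58y_1+\frac12y_2-\frac52$ in column $z'$. By $(*)$, a keep-the-pricing extension would give a valuation inside the triangle the allocations $(\frac12,0)$ and $(\frac58,\frac12)$, respectively. The allocation of buyer 2 would then change by $(-\frac18,-\frac12)$ from $z$ to $z'$. Since
\[
(-\tfrac18,-\tfrac12)\cdot(z'-z)=-1<0,
\]
this contradicts (\ref{eq:cm}). So there is no keep-the-pricing extension.

\section{Proof}

Fix an agent $i$, and put $K:=\Gamma_i$ and $Z:=\prod_{j\ne i}\R^{k_j}$. A \emph{row} is a map $r:Z\to\Gamma$ such that, for each $j\neq i$, the component $r_j$ is implementable as a function of $z_j$ when the remaining reports are fixed. Thus the rows are the allocation rules that the others may face when the valuation of $i$ is fixed. Let
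\[
\CC:=\{r_i: r\text{ is a row}\}\subseteq K^Z .
\]
We use the topology of pointwise convergence, and write $1_S$ and $1_z$ for indicator functions on $Z$. We first collect the properties of rows.

\begin{proposition}\label{p:rows}\
\begin{description}
\item[(i)] The set of rows and the set $\CC$ are convex and compact, and contain the constant maps.
\item[(ii)] Let $M\subset Z$ be finite, and let $v\ne0$ lie in the span of $K-K$. There are $\tau\in\CC$ and $\kappa>0$ such that $\tau+\sum_{z\in M}\lambda_z1_zv\in\CC$ whenever all $|\lambda_z|\le\kappa$.
\item[(iii)] If $\CC=K^Z$, then agent $i$ is swappable.
\end{description}
\end{proposition}

\begin{proof}
(i) The rows are cut out of the compact convex set $\Gamma^Z$ by the linear inequalities (\ref{eq:cm}), and $\CC$ is their projection.

(ii) Since $K$ is convex, $v$ is a positive multiple of $g-g'$ for some $(g,h),(g',h')\in\Gamma$. Fix $z^\circ\in M$. Choose $(g,h)$ when $(h-h')\cdot(z-z^\circ)>0$, choose $(g',h')$ when this number is negative, and break ties arbitrarily. This is a row: charge agent $j$ the amount
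\[
(h-h')\cdot z^\circ-\sum_{l\ne i,j}(h_l-h'_l)\cdot z_l
\]
for the first outcome, and nothing for the second. There is a tie at $z^\circ$, so two such rows differ only at $z^\circ$. Their mixtures give $\tau^{z^\circ}+\lambda1_{z^\circ}(g-g')\in\CC$ for $|\lambda|\le1/2$, where $\tau^{z^\circ}$ comes from the even mixture. Now average over $z^\circ\in M$.

(iii) Suppose that $i$ is not swappable. Then the compact sets $F(g):=\{h:(g,h)\in\Gamma\}$, for $g\in K$, have no common point. By compactness there are distinct $g^1,\dots,g^m\in K$ and $\delta>0$ such that no cube of side $\delta$ meets all of $F(g^1),\dots,F(g^m)$.

Let $p:=\dim Z$, and consider the grid $G:=\{1,\dots,N\}^p$. For a row $r$, inequality (\ref{eq:cm}) shows that each coordinate of $r_{-i}(z)$ is nondecreasing in the corresponding coordinate of $z$. Round the coordinates of $r_{-i}$ down to multiples of $\delta$. Each then has at most $J$ possible values, with $J$ independent of $r$ and $N$. A nondecreasing sequence is determined by the number of occurrences of each value, and $G$ has $N^{p-1}$ lines in each of the $p$ directions. Hence there are at most $(N+1)^{JpN^{p-1}}$ rounded maps on $G$.

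At each $z\in G$, the rounded value excludes at least one of $g^1,\dots,g^m$ as the value of $r_i(z)$. So if $\CC=K^Z$, counting the maps $G\to\{g^1,\dots,g^m\}$ gives
\[
m^{N^p}\le(m-1)^{N^p}(N+1)^{JpN^{p-1}}.
\]
That is, $(m/(m-1))^N\le(N+1)^{Jp}$, which is false for large $N$.
\end{proof}

For each $f\in\CC$, fix a row with $i$th component $f$, together with payments that make it IC for the others. To specify a mechanism on the entire space, it then suffices to give $f_y\in\CC$ for each $y\in\R^{k_i}$, and payoffs $b_i(\cdot,z)$ that have $f_y(z)$ as a subgradient at $y$.

\medskip
\begin{proof}[Proof of Theorem \ref{th:main}]
Steps 1--3 construct the extensions, and Steps 4 and 5 prove the converses.

\medskip\noindent\emph{Step 1: a swappable agent.}
Let $i$ be swappable, with vector $h$, and let $\mu$ extend $\mu^0$ to a domain $D\supseteq D^0$. We define a mechanism on $\R^{k_i}\times D_{-i}$. Keep $\mu$ wherever $x_i\in D_i^0$. For each $z\in D_{-i}$, restrict column $z$ to $D_i^0$ and choose any single-agent extension of the restriction. At $(y,z)$ with $y\notin D_i^0$, give agent $i$ his outcome in that extension, and give the others $h$ free of charge.

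This is feasible, and IC for $i$. For fixed $y$ the others face either what they faced in $\mu$ or a constant outcome, so it is IC for them too.

\medskip\noindent\emph{Step 2: a one-dimensional agent.}
Let $K=\{a+\theta v:0\le\theta\le1\}$ with $v\neq0$, and let $\mu$ extend $\mu^0$ to the entire space. We change $\mu$, only where $x_i\notin D_i^0$, so that $b_i=\overline b_i$ in the original columns.

Put $t(y):=v\cdot y$ and write $q_i(y,z)=a+\theta(y,z)v$. By (\ref{eq:ic}), for every $z\in Z$ we have $b_i(y,z)=a\cdot y+B_z(t(y))$, where $B_z$ is convex with slopes in $[0,1]$, and $\theta(y,z)$ is a subgradient of $B_z$ at $t(y)$.

Let $E$ be the closure of $t(D_i^0)$. We attach a row to each component $I$ of $\R\setminus E$. If $I=(\alpha,\beta)$ is bounded, choose $y_1,\dots,y_N$ with $t(y_l)=\alpha+(\beta-\alpha)(l-\frac12)/N$, and take a cluster point as $N\to\infty$ of the rows
\[
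\frac1N\sum_{l=1}^Nq(y_l,\cdot).
\]
This is a row by Proposition \ref{p:rows}(i). The averages of the $\theta(y_l,z)$ are normalized Riemann sums, so its value of $\theta$ at every $z$ is the chord slope $(B_z(\beta)-B_z(\alpha))/(\beta-\alpha)$. If $I$ is unbounded above, take a constant row with $\theta=1$. If it is unbounded below, take one with $\theta=0$.

Give the row of $I$, with IC payments for the others, to every $y$ with $t(y)\in I$. Let $\hat B_z$ equal $B_z$ on $E$, and be affine with the new slope on the closure of each $I$. Then $\hat B_z\ge B_z$, so the old supporting lines at points of $E$ still support $\hat B_z$. The affine function used on $I$ lies weakly below $B_z$ outside $I$, so it supports $\hat B_z$ as well. Therefore the payoffs $a\cdot y+\hat B_z(t(y))$ make the new allocations IC for $i$.

In an original column, $\overline b_i(y,z)-a\cdot y$ is a convex function of $t(y)$, with slopes in $[0,1]$, that agrees with $B_z$ on $E$. It is therefore at most $\hat B_z$. By (\ref{eq:hn}) it equals $\hat B_z$.

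\medskip\noindent\emph{Step 3: all agents together.}
Steps 1 and 2 change nothing where $x_i\in D_i^0$. In particular, they leave the original columns of all other agents intact. If all agents are swappable, start from $\mu^0$ and apply Step 1 to each agent in turn. This proves (iii), and hence (c)$\Rightarrow$(b). The implication (b)$\Rightarrow$(a) follows from (\ref{eq:hn}).

For the ``if'' part of (i), start from any extension. Apply Step 1, with single-agent keep-the-pricing extensions, to each swappable agent, and Step 2 to each remaining agent.

\medskip\noindent\emph{Step 4: the ``only if'' part of (i).}
Assume that every extendable mechanism on a finite domain has a keep-the-pricing extension, and that $K$ is not contained in a line. We claim that a member of $\CC$ remains in $\CC$ when its value at one point is replaced by any element of $K$. Granting this, $\CC$ is dense in $K^Z$, hence equal to it, and $i$ is swappable by Proposition \ref{p:rows}(iii).

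Let $f\in\CC$, $z^\circ\in Z$, and $g\in K$ with $g\ne f(z^\circ)$. Choose $u$ in the span of $K-K$ that is linearly independent of $g-f(z^\circ)$. Let $\tau$ be given by Proposition \ref{p:rows}(ii) for $\{z^\circ\}$ and $u$. For $0<\eta<1$ put
\[
f^\eta:=(1-\eta)f+\eta\tau,\qquad w:=(1-\eta)(g-f(z^\circ)),\qquad \tilde f:=f^\eta+1_{z^\circ}w .
\]
Then $\tilde f\in K^Z$, because $\tilde f(z^\circ)=(1-\eta)g+\eta\tau(z^\circ)$. For small $\varepsilon>0$, the formulas
\[
f_y:=f^\eta+\varepsilon\,\mathrm{sign}(u\cdot y)\,1_{z^\circ}u,\qquad
b_i(y,z):=f^\eta(z)\cdot y+\varepsilon1_{z^\circ}(z)\,|u\cdot y|
\]
give $f_y\in\CC$, and so define a mechanism on the entire space.

Choose linear coordinates on $\R^{k_i}$ whose first two are $u\cdot y$ and $w\cdot y$. Let $D_i^0$ consist of the points whose first two coordinates are $(0,0)$, $(1,\varepsilon)$, or $(-1,\varepsilon)$, and whose other coordinates are $\pm1$. At these points $\varepsilon|u\cdot y|=w\cdot y$, and so $b_i(y,z)=\tilde f(z)\cdot y$ for all $z$.

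Let $M\subset Z$ be any finite product set. The restriction of the mechanism to $D_i^0\times M$ is extendable, so it has a keep-the-pricing extension. By $(*)$, at an interior point of the convex hull of $D_i^0$ this extension gives agent $i$ the allocation $\tilde f(z)$ for every $z\in M$. Thus $\tilde f$ agrees on $M$ with a member of $\CC$. Since $M$ is arbitrary and $\CC$ is closed, $\tilde f\in\CC$. Letting $\eta\to0$ proves the claim.

\medskip\noindent\emph{Step 5: (a)$\Rightarrow$(c).}
Assume (a) for finite domains. We claim that if $f^-,f^+\in\CC$ and $f^+-f^-=1_Sv$, where $v\ne0$ and $\emptyset\ne S\subseteq Z$, then
\begin{equation}\label{eq:mix}
f^-+1_Tv\in\CC\quad\text{for every }T\subseteq S .
\end{equation}
The claim implies, by induction on the number of values, that $\CC$ contains every finite-valued $f\in K^Z$. Indeed, if $g\neq g'$ are values of $f$, let $f^-$ be $f$ with $g'$ replaced by $g$, and let $f^+$ be $f$ with $g$ replaced by $g'$. Both have fewer values than $f$, and $f$ has the form (\ref{eq:mix}). Hence $\CC=K^Z$ by closedness, and $i$ is swappable.

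To prove the claim, fix a finite product set $M\subset Z$ and $0<\eta<1$. Let $\tau$ be given by Proposition \ref{p:rows}(ii) for $M$ and $v$. Put
\[
\varphi^\pm:=(1-\eta)f^\pm+\eta\tau,\qquad w:=(1-\eta)v,\qquad t:=w\cdot y .
\]
For small $\varepsilon>0$ let $\lambda:=2\varepsilon/(1+\varepsilon)$, and define two families:
\[
f'_y:=\begin{cases}
\varphi^-,& t\le-1,\\
\varphi^-+\lambda1_{M\cap T}\,w,& -1<t\le\varepsilon,\\
\varphi^+,& t>\varepsilon,
\end{cases}
\]
\[
f''_y:=\begin{cases}
\varphi^-,& t\le-\varepsilon,\\
\varphi^+-\lambda1_{M\cap (S\setminus T)}\,w,& -\varepsilon<t<1,\\
\varphi^+,& t\ge1 .
\end{cases}
\]
For small $\varepsilon$ all these maps are in $\CC$. In each family and each column $z$, the allocation is $\varphi^-(z)+\theta(t,z)w$ with $\theta$ nondecreasing in $t$. The payoffs
\[
\varphi^-(z)\cdot y+\int_{-1}^t\theta(t',z)\,dt'
\]
therefore give two mechanisms $\mu'$ and $\mu''$ on the entire space.

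Let $D_i^0$ consist of two valuations, with $t=-1$ and $t=1$. Put $t_z:=-\varepsilon$ for $z\in T$, and $t_z:=\varepsilon$ for $z\in S\setminus T$. For $z\in M\cap S$, both mechanisms have $\int_{-1}^1\theta=1-t_z$. So they have the same restriction $\mu^0$ to $D_i^0\times M$. Its column $z$ offers $\varphi^-(z)$ at price $0$ and, if $z\in S$, also $\varphi^-(z)+w$ at price $t_z$. Thus
\[
\underline b_i(y,z)=\varphi^-(z)\cdot y+1_S(z)\max\{t-t_z,0\},
\]
where the last term is absent for $z\notin S$.

Now $\mu'$ attains $\underline b_i$ in the columns $z\in M\setminus T$, and $\mu''$ attains it in the columns $z\in M\cap T$. A least extension of $\mu^0$ must then attain it in all these columns. At $y=0$ it therefore gives agent $i$ the allocation $\varphi^-(z)+1_T(z)w$ for every $z\in M$. This is within $\eta\,\mathrm{diam}\,K$ of $f^-(z)+1_T(z)v$. Since $M$ and $\eta$ are arbitrary and $\CC$ is closed, (\ref{eq:mix}) follows.

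Steps 4 and 5 used only finite domains, which gives the last sentence of the theorem.
\end{proof}

\noindent\textbf{Remarks.} \emph{(a)} The proof shows where the asymmetry comes from. In one dimension, the keep-the-pricing allocation on a gap is an average with the same weights in every column, and such averages preserve the incentives of the others. The keep-the-menu allocation jumps at a point that depends on the column.

\emph{(b)} The converse in (ii) excludes every least extension, whereas the converse in (i) concerns the keep-the-pricing extension specifically. We do not know whether there are further environments in which a greatest extension, with payoffs below $\overline b_i$, exists for every extendable mechanism.

\appendix
\section{Appendix}

\subsection{The Finite Test}\label{a:test}

\begin{proof}[Proof of Corollary \ref{c:test}]
For necessity, restrict a keep-the-pricing extension.

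For sufficiency, start from the finite extension and treat the non-swappable agents one at a time, with the notation of Step 2. Let $y$ be a valuation of agent $i$ that is not yet in the domain. If $t(y)\in t(D_i^0)$, treat $y$ like an original valuation with the same $t$. If $t(y)$ lies between two consecutive values, treat $y$ like the valuation added there. If $t(y)$ is above or below all the values, use a constant allocation with $\theta=1$ or $\theta=0$, respectively. This preserves IC for the others and leaves their original columns intact.

In an original column of $i$, the payoff at an added valuation lies on the chord, so by (\ref{eq:ic}) its $\theta$ is the chord slope. All allocations in the column are then subgradients of $\overline b_i(\cdot,z)$, which we take as the payoff. In any other column, $t(y)<t(y')$ implies $\theta(y,z)\le\theta(y',z)$. The column is thus implementable, and we are free to choose its payments anew.

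Finally, apply Step 1 to the swappable agents.
\end{proof}

\subsection{Extendability Is Undecidable}\label{a:und}

We prove Theorem \ref{th:und}. In each column but one, the data will force the allocation of agent 1 on a certain region. Through the incentives of agent 2, this constrains the gradient of the payoff in the remaining column, differently in different regions. The constraints make that payoff nonincreasing along the runs of an automaton.

\medskip\noindent\emph{Step 1: an undecidable problem.}
We use the following form of Post's correspondence problem. There is a fixed list of pairs of words $(u_j,v_j)_{j=1}^m$ for which no algorithm decides, given words $u_0\ne v_0$, whether there is a \emph{match}
\[
u_0u_{j_1}\cdots u_{j_r}=v_0v_{j_1}\cdots v_{j_r}.
\]
This is the standard reduction (Sipser 2013, Section 5.2) applied to a universal machine, as only the first pair depends on the input. We add the pair of empty words to the list, so that a match can be padded to make $r$ a multiple of $4$.

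We encode the problem by matrices in the way familiar from probabilistic automata (see Blondel and Canterini 2003; Rote 2024). Read words as integers written with nonzero digits in a fixed base. Appending $(u_j,v_j)$ changes the pair of integers $(X,Y)$ by an affine map. It thus multiplies $(1,X,Y,X^2,XY,Y^2)$ by a nonnegative integer matrix.

Divide these matrices by a common integer so that all column sums are at most $1/2$. Add a seventh, absorbing coordinate that brings each column sum to exactly $1/2$. Call the resulting $7\times7$ matrices $B_1,\dots,B_m$. Let $\pi\in\R_+^7$ be the vector of $(u_0,v_0)$, with last coordinate $0$, normalized to have sum $1$. Let $c:=\frac14(1,0,0,-2,4,-2,0)$.

Then $c\cdot B_{j_r}\cdots B_{j_1}\pi$ is a positive multiple of $1-2(X-Y)^2$. It is positive for a match and negative otherwise. In particular, $c\cdot\pi<0$.

\medskip\noindent\emph{Step 2: the environment.}
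Let $k_1:=28m$. A vector $y\in\R^{k_1}$ consists of \emph{blocks} $y^a\in\R^7$, indexed by $a=(\ell,j)\in\mathbb Z_4\times\{1,\dots,m\}$. We call $\ell$ the \emph{layer} of $a$. The \emph{mass} $|\cdot|$ of a vector or a block is the sum of its coordinates, and $\one$ denotes a vector of ones. We write $\iota_a(\xi)$ for the vector with $\xi$ in block $a$ and zeros elsewhere.

An \emph{arc} is a pair $e=(a,a')$ with $a=(\ell,j)$ and $a'=(\ell+1,j')$. Its \emph{color} is $\chi(e):=\ell\bmod2$, and its matrix is $B_e:=B_{j'}$. For $\chi\in\{0,1\}$ let
\[
H_\chi:=\{g: g^a\ge B_e^{\top}g^{a'}\text{ for every arc }e=(a,a')\text{ of color }\chi\}.
\]
Note that $B_e^\top\one=\frac12\one$.

For $e=(a,a')$ let $\rho_e(y):=|y|-|y^a|-|y^{a'}|$, and let
\[
\Omega_e:=\{y\gg0:\ 5\rho_e(y)<\min\{|y^a|,|y^{a'}|\}\}.
\]
These open cones are disjoint, since in $\Omega_e$ the two heaviest blocks are $a$ and $a'$. Write $\Omega_e=\{y:\nu\cdot y<0\text{ for all }\nu\in N_e\}$, where $N_e$ is a finite set of rational vectors.

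Choose a rational $y_e\in\Omega_e$ of mass $2$ that has one value on the coordinates of $a$ and $a'$ and another value elsewhere, using the same two values for all arcs. Put $G_e:=2\cdot\one+y_e$. Let $\Gamma$ be the convex hull of the following generators:
\begin{itemize}
\item $(g,\chi)$, for $\chi\in\{0,1\}$ and $g\in H_\chi\cap[-8,2]^{k_1}$;
\item $(G_e,\chi(e))$, for every arc $e$;
\item $(G_e+\varepsilon\nu,\chi)$, for every arc $e$, every $\nu\in N_e$, and $\chi\in\{0,1\}$.
\end{itemize}
For a small enough rational $\varepsilon>0$, this rational polytope has two properties:
\begin{description}
\item[(P1)] If $(g,\chi)\in\Gamma$ and $\chi\in\{0,1\}$, then $g\in H_\chi$.
\item[(P2)] If $(G_e,h)\in\Gamma$, then $h=\chi(e)$.
\end{description}
For (P1), the coordinates of $G_e$ lie in $(2,4)$, so $G_e$ is interior to $H_0\cap H_1$. Hence (P1) holds for the generators, and so for the two faces $h=0$ and $h=1$.

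For (P2), we check that $(G_e,\chi(e))$ is the only generator that maximizes $y_e\cdot g$. On the box, $y_e\cdot g\le4<y_e\cdot G_e$. For $e'\ne e$ we have $y_e\cdot G_{e'}<y_e\cdot G_e$, because $y_e$ and $y_{e'}$ are distinct and have the same Euclidean norm. This inequality survives the small perturbations of $G_{e'}$. Finally, $\nu\cdot y_e<0$ for $\nu\in N_e$.

The polytope $\Gamma$ does not depend on $(u_0,v_0)$.

\medskip\noindent\emph{Step 3: the mechanism.}
Let $P_e:=\{y\in\Omega_e:|y|<2\}$. Its closure is a rational polytope whose vertices are $0$ and some nonnegative points of mass $2$. Let $D_1^0$ consist of the vertices of all these polytopes, all the points $y_e$, and $y_\pi:=\iota_{(0,1)}(\pi)$. Let $D_2^0$ consist of $0$ and distinct integers $z_e$, one for each arc, with $z_e>0$ if $\chi(e)=0$ and $z_e<0$ if $\chi(e)=1$.

In column $z_e$, agent 1 pays nothing. He gets $G_e$ if $y\in\Omega_e$. Otherwise he gets $G_e+\varepsilon\nu$, where $\nu\in N_e$ maximizes $\nu\cdot y$, with ties broken in a fixed order. This rule is defined and IC for all $y\in\R^{k_1}$.

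Let $g^*\in H_0$ have all its blocks in layers $0,1,2,3$ equal to $c$, $-2\cdot\one$, $-4\cdot\one$, $-8\cdot\one$, respectively. In column $0$:
\begin{itemize}
\item the valuation $0$ gets $g^*$ at price $0$;
\item the valuation $y_\pi$ gets the allocation $0$ at price $0$;
\item the valuations of mass $2$ get $2\cdot\one$ at price $2$.
\end{itemize}
This is IC because $c\cdot\pi<0$, $|y_\pi|=1$, and $g^*\le\one$.

Agent 2 pays nothing, and her allocation does not depend on her report. It is $\chi(e)$ if $y\in\Omega_e$, and $0$ if $y$ lies in none of the cones. All outcomes are generators of $\Gamma$. This defines a rational mechanism $\mu^0$, computable from $(u_0,v_0)$.

\medskip\noindent\emph{Step 4: an extension excludes a match.}
Suppose that $\mu^0$ extends to $\mathrm{conv}(D_1^0)\times D_2^0$. Column $z_e$ offers $G_e$ at price $0$, so $b_1(y,z_e)\ge G_e\cdot y$. Equality holds at the vertices of the closure of $P_e$, and so throughout $P_e$ by convexity. Hence $q_1(y,z_e)=G_e$ on the open set $P_e$, and $q_2(y,z_e)=\chi(e)$ by (P2).

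Now $q_2$ is nondecreasing in the report of agent 2 and has values in $[0,1]$. By the choice of the sign of $z_e$, we get $q_2(y,0)=\chi(e)$. Thus (P1) gives
\begin{equation}\label{eq:H}
q_1(y,0)\in H_{\chi(e)}\quad\text{for every }y\in P_e .
\end{equation}

Put $U:=b_1(\cdot,0)$. Let $e=(a,a')$, let $\xi\in\R_+^7$ have mass at most $1$, and put $y:=\iota_a(\xi)$ and $y':=\iota_{a'}(B_e\xi)$. Every $g\in H_{\chi(e)}$ satisfies $g\cdot(y'-y)\le0$. Both $y$ and $y'$ are in the closure of $P_e$. Move both a fraction $\eta$ of the way to a fixed point of $P_e$, apply (\ref{eq:ic}) and (\ref{eq:H}) at the second of the moved points, and let $\eta\to0$. This gives $U(y')\le U(y)$.

Iterate along the blocks $(0,1),(1,j_1),(2,j_2),\dots$. If $4$ divides $r$, we arrive at a point $y$ that has $B_{j_r}\cdots B_{j_1}\pi$ in a block of layer $0$ and zeros elsewhere. Since $g^*$ is offered at price $0$,
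\[
0=U(y_\pi)\ge U(y)\ge g^*\cdot y=c\cdot B_{j_r}\cdots B_{j_1}\pi .
\]
So there is no match.

\medskip\noindent\emph{Step 5: without a match there is an extension.}
Let $W$ be the closure of the set of all vectors $B_{j_1}^\top\cdots B_{j_r}^\top c$, for $r\ge0$. Then $W\subset[-1,1]^7$ and $B_j^\top W\subseteq W$. As there is no match, $\beta\cdot\pi\le0$ for all $\beta\in W$.

For $\ell\in\mathbb Z_4$, let $Q_\ell$ be the compact set of those $g\in H_{\ell\bmod2}$ whose blocks
\begin{itemize}
\item lie in $W\cup\{-2\cdot\one\}$ in layers $\ell$ and $\ell+1$;
\item equal $-4\cdot\one$ in layer $\ell+2$, and $-8\cdot\one$ in layer $\ell+3$.
\end{itemize}
In column $0$, offer $Q_0\cup Q_1\cup Q_2\cup Q_3\cup\{0\}$ at price $0$, and $2\cdot\one$ at price $2$. The choices prescribed by $\mu^0$ are optimal in this menu. At the valuation $0$ this holds because $g^*\in Q_0$. At $y_\pi$ it holds because $\beta\cdot\pi\le0$ on $W$. At the valuations of mass $2$ it holds because $g\le\one$ on each $Q_\ell$.

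We claim that every $y\in\Omega_e$ has an optimal choice in $H_{\chi(e)}$. Let $e=(a,a')$, with $a$ in layer $\ell$. The allocations $0$ and $2\cdot\one$ and the sets $Q_\ell$ and $Q_{\ell+2}$ all lie in $H_{\chi(e)}$. So it suffices to improve each $g\in Q_{\ell-1}\cup Q_{\ell+1}$ to some $\hat g\in Q_\ell$.

If $g\in Q_{\ell-1}$, then $g^{a'}=-4\cdot\one$, and there is $\beta\in W$ with $\beta\ge g^a$. Let $\hat g$ have $\beta$ throughout layer $\ell$, and $-2\cdot\one$ throughout layer $\ell+1$.

If $g\in Q_{\ell+1}$, then $g^a=-8\cdot\one$, and there is $\beta\in W$ with $\beta\ge g^{a'}$. Let $\hat g$ have $B_e^\top\beta$ throughout layer $\ell$, $\beta$ in block $a'$, and $-2\cdot\one$ in the rest of layer $\ell+1$.

In both cases fill the other two layers as required for $Q_\ell$. Then $\hat g\in Q_\ell$, because $B_j^\top(-2\cdot\one)=-\one$ lies below every element of $W$, and $B_j^\top(-8\cdot\one)=-4\cdot\one$. All coordinates of $g$ and $\hat g$ lie in $[-8,1]$, so in both cases
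\[
(\hat g-g)\cdot y\ge2\min\{|y^a|,|y^{a'}|\}-9\rho_e(y)>0 .
\]
This proves the claim.

Every allocation in the menu lies in $H_0$ or $H_1$. So for each $y$ we can select a color $\chi(y)$ and an optimal choice in $H_{\chi(y)}$, with $\chi(y)=\chi(e)$ on $\Omega_e$, and with the selections of $\mu^0$ on $D_1^0$. Give agent 2 the allocation $\chi(y)$ free of charge, whatever she reports. In the columns $z_e$ use the rule of Step 3, and in all other columns use the selected choice. Every outcome is a generator of $\Gamma$, and both agents are truthful. This extends $\mu^0$ to the entire space.

\medskip\noindent\emph{Step 6: conclusion.}
By Steps 4 and 5, extension to the entire space and extension to the convex hull are each equivalent to the absence of a match. This proves (i).

For (ii), fix $N$ and consider the following statement about $\mu^0$. There are menus of at most $N$ entries, one for each $z\in D_2^0$, that contain the prescribed outcomes as optimal choices; and for every $y$ there are optimal allocations $g_z$ in these menus, and numbers $h_z$ nondecreasing in $z$, with $(g_z,h_z)\in\Gamma$. This is a first-order sentence about real numbers, so it is decidable by Tarski (1951).

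If the statement is true, then $\mu^0$ extends to $\R^{k_1}\times D_2^0$, and there is no match by Step 4. If (ii) were false, the statement would be true for some $N$ whenever there is no match. Searching in parallel for a match and for such an $N$ would then decide the problem of Step 1, a contradiction. \ \rule{0.5em}{0.5em}

\section*{References}
\begin{description}
\item Bartz, S. and S. Reich (2014), ``Optimal Pricing for Optimal Transport,'' arXiv:1405.4809.
\item Blondel, V. D. and V. Canterini (2003), ``Undecidable Problems for Probabilistic Automata of Fixed Dimension,'' \emph{Theory of Computing Systems} 36, 231--245.
\item Dobzinski, S., H. Fu, and R. Kleinberg (2011), ``Optimal Auctions with Correlated Bidders Are Easy,'' \emph{STOC 2011}; arXiv:1011.2413.
\item Hart, S. and N. Nisan (2026), ``Extending Mechanisms,'' arXiv:2610.27839.
\item Lundy, T. and H. Fu (2020), ``Limitations of Incentive Compatibility on Discrete Type Spaces,'' \emph{AAAI 2020}; arXiv:2002.01046.
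\item Minooei, H. and C. Swamy (2013), ``Near-Optimal and Robust Mechanism Design for Covering Problems with Correlated Players,'' arXiv:1311.6883.
\item Rochet, J.-C. (1987), ``A Necessary and Sufficient Condition for Rationalizability in a Quasi-Linear Context,'' \emph{Journal of Mathematical Economics} 16, 191--200.
\item Rote, G. (2024), ``Probabilistic Finite Automaton Emptiness Is Undecidable,'' arXiv:2405.03035.
\item Sipser, M. (2013), \emph{Introduction to the Theory of Computation}, 3rd edition, Cengage.
\item Tarski, A. (1951), \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd edition, University of California Press.
\end{description}

\end{document}
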